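# An Opial-type theorem without asymptotic regularity: weak convergence outside thin sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** In 2007 Cegielski extended Opial's weak convergence theorem to Fejér monotone, asymptotically regular sequences $x_{k+1}=U_kx_k$ in a Hilbert space. We remove the asymptotic regularity. We suppose that $U_kx_k-T_kx_k\to0$ for a pointwise relatively compact sequence of nonexpansive operators $T_k$ whose recurrent limit orbits lie in the solution set. We prove that there is a solution $x^*$ such that, for every weak neighbourhood $W$ of $x^*$, the set $\{k:x_k\notin W\}$ is thin, i.e. contains no broken IP-set. In particular, this set has upper Banach density zero, and the whole sequence converges weakly if and only if $x_{k+1}-x_k$ tends weakly to zero. Cegielski's theorem is a special case. The description of the exceptional sets is exact: in infinite dimension every thin set occurs, already for products of two operators. We close with applications to common fixed point problems.

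**Keywords:** nonexpansive operators, attracting operators, Fejér monotone sequences, weak convergence, IP-sets.

## 1. Introduction

Throughout the paper $\mathcal H$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $C\subset\mathcal H$ is closed and convex. Many methods for feasibility and fixed point problems generate a sequence $x_{k+1}=U_kx_k$. Opial (1967) proved its weak convergence when all $U_k$ equal one nonexpansive, asymptotically regular operator with a fixed point. Cegielski (2007, Theorem 1) allowed varying operators $U_k$ which need not be nonexpansive. He showed that $(x_k)$ converges weakly to a fixed point of a nonexpansive operator $U:C\to\mathcal H$ if it is Fejér monotone with respect to $\operatorname{Fix}U\neq\varnothing$ and if, for some $\alpha>0$,

$$\|x_{k+1}-x_k\|\to0\qquad\text{and}\qquad\|U_kx_k-x_k\|\ge\alpha\|Ux_k-x_k\|.\tag{1}$$

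Later versions (Cegielski, Censor, 2011; Cegielski, Reich, Zalas, 2018) replace the nonexpansivity of $U$ by demiclosedness conditions. They keep the first part of (1), the asymptotic regularity, or assume a property which implies it.

This leaves out products of nonexpansive operators which are merely attracting. Products of finitely many such operators with a common fixed point converge in finite dimension (Elsner, Koltracht, Neumann, 1992), and they converge weakly if the operators are linear (Amemiya, Ando, 1965). We shall see that in general they need not converge weakly, even in an almost cyclic order. We prove an extension of Cegielski's theorem which covers almost cyclic products, and we determine exactly the sets of indices on which the convergence in this extension can fail.

## 2. Main result

An operator $T:C\to\mathcal H$ is *nonexpansive* if it is 1-Lipschitz. It is *attracting* if $\|Tx-z\|<\|x-z\|$ whenever $x\notin\operatorname{Fix}T$ and $z\in\operatorname{Fix}T$. A sequence $(x_k)$ is *Fejér monotone* with respect to $D$ if $(\|x_k-z\|)$ is nonincreasing for each $z\in D$. We write $\mathbb N=\{1,2,\dots\}$ and use $\rightharpoonup$ for weak convergence.

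We call a sequence of operators $T_k:C\to\mathcal H$ *relatively compact* if $\{T_kx:k\in\mathbb N\}$ is relatively compact in norm for every $x\in C$. A sequence $(w_j)_{j\in\mathbb Z}\subset C$ is a *limit orbit* of $(T_k)$ if there are integers $k_l\to\infty$ such that
$$\lim_l\|T_{k_l+j}w_j-w_{j+1}\|=0\quad\text{for all }j\in\mathbb Z.$$
It is *recurrent* if there are integers $n_l\to\infty$ with $\lim_l\|w_{j-n_l}-w_j\|=0$ for all $j$.

For a sequence $(d_i)\subset\mathbb N$, with repetitions allowed, put
$$Q_0=\{0\},\qquad Q_m=Q_{m-1}\cup(Q_{m-1}+d_m).$$
Thus $Q_m$ consists of all subset sums of $d_1,\dots,d_m$, and $-Q_m$ is a translate of $Q_m$. A set $E\subset\mathbb N$ *contains a broken IP-set* if there is one sequence $(d_i)$ such that $E$ contains a translate of every $Q_m$ (see Blokh, Fieldsteel, 2002). Otherwise we call $E$ *thin*. A set whose gaps tend to infinity is thin. Thin sets have density zero (Lemma 1), but the converse fails: the integers with decimal digits 0 and 1 only do not form a thin set.

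For arbitrary operators $U_k:C\to C$ we consider the recurrence

$$x_1\in C,\qquad x_{k+1}=U_kx_k.\tag{2}$$

**THEOREM 1** *Let $C\subset\mathcal H$ be closed and convex, let $D\subset C$ be nonempty, and let $(T_k)$ be a relatively compact sequence of nonexpansive operators $T_k:C\to\mathcal H$. Let the sequence $(x_k)$ given by* (2) *be Fejér monotone with respect to $D$ and satisfy*

$$\|U_kx_k-T_kx_k\|\to0.\tag{3}$$

*Suppose that*

(R) *every recurrent limit orbit of $(T_k)$ which consists of weak cluster points of $(x_k)$ is contained in $D$.*

*Then there is $x^*\in D$ with the following properties.*

(i) *For every weak neighbourhood $W$ of $x^*$ the set $\{k:x_k\notin W\}$ is thin.*

(ii) *For every $u\in\mathcal H$,*
$$\lim_{n\to\infty}\ \sup_k\ \frac1n\sum_{i=0}^{n-1}|\langle x_{k+i}-x^*,u\rangle|=0.$$

(iii) *$x_k\rightharpoonup x^*$ if and only if $x_{k+1}-x_k\rightharpoonup0$.*

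Property (i) is weaker than the weak convergence of the whole sequence. The next theorem shows that the thin sets cannot be replaced in it by any smaller class.

**THEOREM 2** *Let $\mathcal H$ be infinite-dimensional. A set $E\subset\mathbb N$ is thin if and only if there exist nonexpansive operators $V_0,V_1:\mathcal H\to\mathcal H$ with*

$$\|V_ix\|<\|x\|\quad\text{for all }x\ne0,\ i=0,1,\tag{4}$$

*a sequence with $x_{k+1}\in\{V_0x_k,V_1x_k\}$ for all $k$, and a vector $u$ such that $\langle x_k,u\rangle=1$ for $k\in E$ and $\langle x_k,u\rangle=0$ for $k\notin E$.*

**REMARK 1** As in Cegielski (2007), the operators $U_k$ need not be nonexpansive. Condition (R) can be checked by pointwise strict inequalities such as (4), see Lemma 4. In contrast, Bauschke and Borwein (1996) obtain asymptotic regularity from strongly attracting operators, and Dye and Reich (1992) use a condition on all bounded sequences which yields $x_{k+1}-x_k\rightharpoonup0$. For the iterates of one nonexpansive operator with a fixed point, the criterion in (iii) is due to Bruck (1978). Condition (R) is modelled on invariance principles of LaSalle type, such as that of Dafermos and Slemrod (1973) for precompact trajectories. We assume no norm compactness of $(x_k)$.

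The proof of Theorem 1 combines two known ideas. One is Opial's demiclosedness argument, written in terms of asymptotic radii (see Edelstein, 1972). The other is the relation between IP-sets and recurrence (Furstenberg, 1981; Blokh, Fieldsteel, 2002). Lemmas 1 and 2 are versions of known facts, and we prove them in the form which we need. The new step is Lemma 3(b).

Denote by $d^*(E)=\limsup_n\sup_k|E\cap[k,k+n)|/n$ the upper Banach density of $E\subset\mathbb N$.

**LEMMA 1** *If $E$ is thin, then $d^*(E)=0$.*

*Proof.* Suppose that $d^*(E)>1/N$ for some $N\in\mathbb N$. Distinct elements of $E\setminus\bigcup_{d=1}^N(E-d)$ differ by more than $N$, so this set has density at most $1/N$. Since $d^*$ is subadditive, $E_1=E\cap(E-d_1)$ satisfies $d^*(E_1)>0$ for some $d_1\in\mathbb N$. By induction we obtain sets $E_m=E_{m-1}\cap(E_{m-1}-d_m)$ with $d^*(E_m)>0$. If $a\in E_m$, then $a+Q_m\subset E$. Hence $E$ is not thin. ■

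We write $\lim_{k\to\mathfrak p}$ for the limit along an ultrafilter $\mathfrak p$ on $\mathbb N$. If $\mathfrak p$ is free, finitely many undefined terms do not matter. We use the following fact (Hindman, Strauss, 1998, Lemma 5.11). For every $(d_i)\subset\mathbb N$ there is a free ultrafilter $\mathfrak q$ which contains $\bigcup_mQ_m\setminus\{0\}$ and is idempotent, i.e.

$$\lim_{n\to\mathfrak q}\lim_{n'\to\mathfrak q}h(n+n')=\lim_{n\to\mathfrak q}h(n)\quad\text{for all bounded }h:\mathbb N\to\mathbb R.\tag{5}$$

**LEMMA 2** *If $E\subset\mathbb N$ is not thin, then there are free ultrafilters $\mathfrak p,\mathfrak q$ such that $E\in\mathfrak p$ and*

$$\lim_{n\to\mathfrak q}\lim_{k\to\mathfrak p}f(k-n)=\lim_{k\to\mathfrak p}f(k)\quad\text{for all bounded }f:\mathbb N\to\mathbb R.\tag{6}$$

*Proof.* Since $-Q_m$ is a translate of $Q_m$, there are $(d_i)$ and integers $b_m$ with $b_m-Q_m\subset E$. Note that $b_m>\max Q_m\ge m$. Take $\mathfrak q$ as above and any free ultrafilter $\mathfrak r$. The formula
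$$\lim_{k\to\mathfrak p}f(k)=\lim_{n\to\mathfrak q}\lim_{m\to\mathfrak r}f(b_m-n),$$
applied to indicator functions, defines an ultrafilter $\mathfrak p$. It then holds for all bounded $f$ by uniform approximation. The ultrafilter $\mathfrak p$ is free because $b_m\to\infty$. If $n\in\bigcup_mQ_m$, then $b_m-n\in E$ for all large $m$, so $E\in\mathfrak p$. Finally, (6) is (5) for $h(n)=\lim_{m\to\mathfrak r}f(b_m-n)$. ■

**LEMMA 3** *Let $(T_k)$ be a relatively compact sequence of nonexpansive operators $C\to\mathcal H$, and let $(x_k)\subset C$ be bounded with $\|x_{k+1}-T_kx_k\|\to0$. For a free ultrafilter $\mathfrak p$ and $j\in\mathbb Z$, let $w_j\in C$ be the weak limit of $(x_{k+j})_k$ along $\mathfrak p$, and let*
$$\rho_j=\lim_{k\to\mathfrak p}\|x_{k+j}-w_j\|^2.$$

(a) *The sequence $(\rho_j)$ is nonincreasing. If it is constant, then $(w_j)$ is a limit orbit of $(T_k)$.*

(b) *If* (6) *holds for some free ultrafilter $\mathfrak q$, then $(w_j)$ is a recurrent limit orbit of $(T_k)$.*

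*Proof.* Expanding the square gives

$$\lim_{k\to\mathfrak p}\|x_{k+j}-y\|^2=\rho_j+\|w_j-y\|^2\quad\text{for all }y\in\mathcal H.\tag{7}$$

(a) By the relative compactness, the norm limit $v_j=\lim_{k\to\mathfrak p}T_{k+j}w_j$ exists. Since $T_{k+j}$ is nonexpansive,
$$\|x_{k+j+1}-v_j\|\le\|x_{k+j+1}-T_{k+j}x_{k+j}\|+\|x_{k+j}-w_j\|+\|T_{k+j}w_j-v_j\|.$$
Passing to the limit and using (7), we obtain
$$\rho_{j+1}+\|w_{j+1}-v_j\|^2\le\rho_j.$$
Hence $(\rho_j)$ is nonincreasing. If it is constant, then $w_{j+1}=v_j$ for all $j$. In this case, for each $l$, the set of all $k>l$ such that $\|T_{k+j}w_j-w_{j+1}\|<1/l$ for $|j|\le l$ belongs to $\mathfrak p$. We choose $k_l$ in this set and see that $(w_j)$ is a limit orbit.

(b) Fix $j$ and apply (6) to $f(k)=\|x_{k+j}-w_j\|^2$. By (7) and (a),
$$\rho_j=\lim_{n\to\mathfrak q}\big(\rho_{j-n}+\|w_{j-n}-w_j\|^2\big)\ge\rho_{j-1}+\lim_{n\to\mathfrak q}\|w_{j-n}-w_j\|^2.$$
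But $\rho_{j-1}\ge\rho_j$. Therefore $\rho_{j-1}=\rho_j$ and $\lim_{n\to\mathfrak q}\|w_{j-n}-w_j\|=0$ for every $j$. By (a), $(w_j)$ is a limit orbit. It is recurrent, because we can choose $n_l>l$ with $\|w_{j-n_l}-w_j\|<1/l$ for $|j|\le l$. ■

*Proof of Theorem 1.* By the Fejér monotonicity, $(x_k)$ is bounded and $(\|x_k-z\|)$ converges for each $z\in D$. If $z,z'\in D$ are weak cluster points of $(x_k)$, it follows that $\langle x_k,z-z'\rangle$ converges. Its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, so $z=z'$. Thus $D$ contains at most one weak cluster point.

Let $E\subset\mathbb N$ be not thin, and take $\mathfrak p\ni E$ from Lemma 2. By Lemma 3(b), the corresponding sequence $(w_j)$ is a recurrent limit orbit. The weak topology is metrizable on bounded subsets of the closed span of $(x_k)$, so each $w_j$ is the weak limit of a subsequence of $(x_k)$. By (R), $w_0\in D$. The choice $E=\mathbb N$ shows that $D$ contains exactly one weak cluster point, which we denote by $x^*$. Consequently, $x^*$ belongs to the weak closure of $\{x_k:k\in E\}$ for every set $E$ which is not thin. This is impossible for $E=\{k:x_k\notin W\}$, and (i) follows.

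Fix $u\in\mathcal H$ and put $a_k=|\langle x_k-x^*,u\rangle|$. For $\varepsilon>0$, the set $E_\varepsilon=\{k:a_k\ge\varepsilon\}$ is thin. By Lemma 1, the upper limit in (ii) is at most $\varepsilon+d^*(E_\varepsilon)\sup_ka_k=\varepsilon$. This proves (ii).

Let $x_{k+1}-x_k\rightharpoonup0$, so that $a_{k+1}-a_k\to0$. If $a_k\ge2\varepsilon$ for infinitely many $k$, then $E_\varepsilon$ contains arbitrarily long intervals, contrary to $d^*(E_\varepsilon)=0$. Hence $x_k\rightharpoonup x^*$. The converse in (iii) is obvious. ■

**REMARK 2** We used the Fejér monotonicity only to show that $(x_k)$ is bounded and has at most one weak cluster point in $D$. It is therefore enough that $\lim_k\|x_k-z\|$ exists for all $z\in D$, i.e. that $(x_k)$ is an Opial sequence (Arakcheev, Bauschke, 2025). If $D$ is a singleton, boundedness is enough.

For $T_k=I$, condition (3) is the asymptotic regularity, and (R) says that all weak cluster points lie in $D$. This case contains the weak convergence criterion on which the results of Cegielski, Censor (2011) and Cegielski, Reich, Zalas (2018) rest.

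The relative compactness cannot be omitted. Let $(e_k)_{k\ge0}$ be orthonormal, $x_k=(e_0+e_k)/\sqrt2$, $U_k=T_k=\langle\cdot,x_k\rangle x_{k+1}$ and $D=\{0\}$. The only limit orbit is zero, but $x_k\rightharpoonup e_0/\sqrt2$.

The following observation serves to verify (R).

**LEMMA 4** *If $z$ is a common fixed point of nonexpansive operators $T_k$ and $(w_j)$ is a recurrent limit orbit of $(T_k)$, then $\|w_j-z\|$ does not depend on $j$.*

*Proof.* We have $\|w_{j+1}-z\|=\lim_l\|T_{k_l+j}w_j-z\|\le\|w_j-z\|$ for all $j$. Hence also $\|w_j-z\|=\lim_l\|w_{j-n_l}-z\|\ge\|w_{j-1}-z\|$. ■

*Proof of Theorem 2.* Suppose that $V_0,V_1,(x_k)$ and $u$ exist. By continuity, $V_i0=0$. Choose $U_k=T_k\in\{V_0,V_1\}$ with $x_{k+1}=T_kx_k$. Every limit orbit satisfies $w_{j+1}\in\{V_0w_j,V_1w_j\}$. By (4) and Lemma 4, the only recurrent one is zero. Theorem 1 with $D=\{0\}$ and $W=\{x:\langle x,u\rangle<1/2\}$ shows that $E$ is thin.

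Now let $E$ be thin. It suffices to construct the operators on a separable space. In the general case we embed this space in $\mathcal H$ and compose with the orthogonal projection onto it.

*Step 1: words.* Let $\mathcal B$ be the set of nonempty finite words in the letters $0,1$, let $\mathcal A\subset\mathcal B$ consist of the words containing the letter 1, and let $\Omega=\mathcal B\cup\{0,1\}^{\mathbb N}$. Padding the finite words with a third symbol, we regard $\Omega$ as a compact subset of $\{0,1,*\}^{\mathbb N}$. Finite words are isolated points, and the set $[b]$ of words with prefix $b\in\mathcal B$ is open and closed.

Let $a\in\mathcal A$ and $\xi\in\Omega$. If $a$ occurs in $\xi$ as a block of consecutive letters, let $\sigma_a(\xi)$ be the shortest prefix of $\xi$ which ends with $a$. Otherwise let $\sigma_a(\xi)=\xi$. Then $\sigma_a(\xi)=a$ if and only if $\xi\in[a]$. Moreover, for a letter $i$,

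$$\sigma_a(i\xi)=\sigma_a\big(i\,\sigma_a(\xi)\big).\tag{8}$$

Indeed, either $\sigma_a(\xi)=\xi$, or $i\,\sigma_a(\xi)$ is a prefix of $i\xi$ in which $a$ already occurs.

Let $(\chi_k)$ be the indicator sequence of $E$ and put $\xi^k=\chi_k\chi_{k-1}\dots\chi_1\in\mathcal B$. Let $\Omega_i$ be the closure of $\{\xi^k:\chi_{k+1}=i\}$. We claim:

(P) *If $\xi\in\Omega_i$ is infinite and $i\xi$ contains the letter 1, then all sufficiently long prefixes of $i\xi$ fail to occur in $\xi$.*

Otherwise every prefix of $\eta=i\xi$ occurs in $\eta$ again, with a positive shift. Choose $t$ with $\eta_t=1$. Suppose that $d_1,\dots,d_m$ are such that $\eta$ has the letter 1 at all positions in $t+Q_m$. The prefix of length $t+\max Q_m$ occurs with some shift $d_{m+1}\ge1$, and then the same holds for $t+Q_{m+1}$. This defines a sequence $(d_m)$. Since $\xi\in\Omega_i$, every prefix of $\eta$ is a prefix of some $\xi^k$. Therefore, for every $m$ there is $k$ with $k+1-t-Q_m\subset E$. This contradicts the thinness of $E$ and proves (P).

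*Step 2: the operators.* Let $\mathcal H=\ell^2(\mathcal A\times\mathcal B)\oplus\ell^2(\mathcal B)$, with the standard basis vectors $e_{a,b}$ and $e_b$. Choose $c_a>0$ with $\sum_{a\in\mathcal A}c_a^2<\infty$ and $c_1=1$. Put $\kappa_b=1+1/|b|$, where $|b|$ is the length of $b$. Define
$$g(\xi)=\sum_{a\in\mathcal A}c_a\,e_{a,\sigma_a(\xi)}+\kappa_\xi e_\xi,\qquad\xi\in\Omega,$$
where every term indexed by an infinite word is omitted. For $b\in\mathcal B$, the set $\{\xi:\sigma_a(\xi)=b\}$ equals $[b]$, $\{b\}$ or $\varnothing$. Thus $g$ is bounded and has continuous coordinates, so it is weakly continuous.

Define $\Phi_i:\mathcal H\to\mathcal H$ on the two summands separately. On the first one put
$$(\Phi_ix)_{a,b}=\Big(\sum_{b'\in\mathcal B:\ \sigma_a(ib')=b}x_{a,b'}^2\Big)^{1/2}.$$
This map replaces disjoint groups of coordinates by their norms, so it preserves the norm and is nonexpansive. On the second summand let $\Phi_i$ be linear with $\Phi_ie_b=(\kappa_{ib}/\kappa_b)e_{ib}$. This map strictly decreases the norm of every nonzero vector. Hence $\Phi_i$ is nonexpansive and $\Phi_i0=0$. By (8), $\Phi_ig(b)=g(ib)$ for $b\in\mathcal B$.

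Let $K$ be the set of all integrals $\int g\,d\nu$, where $\nu$ is a nonnegative Borel measure on $\Omega$ of mass at most 1. Define $K_i$ in the same way, with measures concentrated on $\Omega_i$. These sets are convex and contain 0. They are weakly compact, as images of weak* compact sets of measures under a weak*-to-weak continuous map. Using the metric projections onto them, put
$$V_i=P_K\Phi_iP_{K_i},\qquad x_k=g(\xi^k),\qquad u=e_{1,1}.$$
The operators $V_i$ are nonexpansive, $V_i0=0$, $x_{k+1}=V_{\chi_{k+1}}x_k$ and $\langle x_k,u\rangle=\chi_k$.

*Step 3: proof of* (4). Suppose that $\|V_ix\|=\|x\|$. The projection $P$ onto a closed convex set containing 0 satisfies $\|Pv\|^2+\|v-Pv\|^2\le\|v\|^2$. Therefore $x\in K_i$, $y=\Phi_ix\in K$ and $\|y\|=\|x\|$. The last equality forces the second components of $x$ and $y$ to vanish.

Write $x=\int g\,d\lambda$ and $y=\int g\,d\nu$, with $\lambda$ concentrated on $\Omega_i$. For $b\in\mathcal B$ we have $\kappa_b\lambda(\{b\})=\langle x,e_b\rangle=0$, and likewise $\nu(\{b\})=0$. So both measures are concentrated on infinite words. The coordinates of $x$ are nonnegative, and (8) gives, for $a\in\mathcal A$,

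$$c_a\nu([a])=y_{a,a}\le\sum_{b:\ \sigma_a(ib)=a}x_{a,b}=c_a\,\lambda\big(\{\xi:\ a\text{ occurs in }\xi,\ i\xi\in[a]\}\big).\tag{9}$$

Let $G_n$ be the set of infinite words $\xi\in\Omega_i$ such that the prefix of $i\xi$ of length $n$ contains the letter 1 and occurs in $\xi$. We divide (9) by $c_a$ and sum over all $a\in\mathcal A$ of length $n$:
$$\nu\big(\{\xi:\text{ one of the first }n\text{ letters of }\xi\text{ is }1\}\big)\le\lambda(G_n).$$
By (P), each word belongs to finitely many $G_n$ only, so $\lambda(G_n)\to0$ by dominated convergence. The left-hand side is nondecreasing in $n$, hence it vanishes. Thus $\nu$ is concentrated on the word $000\dots$, at which $g$ is zero. We obtain $y=0$ and, consequently, $x=0$. ■

**COROLLARY 1 (Cegielski's theorem)** *Let $U:C\to\mathcal H$ be nonexpansive with $\operatorname{Fix}U\ne\varnothing$. If the sequence given by* (2) *is Fejér monotone with respect to $\operatorname{Fix}U$ and satisfies* (1)*, then it converges weakly to a fixed point of $U$.*

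*Proof.* Put $D=\operatorname{Fix}U$ and $T_k=T=\frac12(I+U)$. For $x\in C$ and $z\in D$ we have $\|Tx-z\|^2\le\|x-z\|^2-\frac14\|Ux-x\|^2$, so (R) follows from Lemma 4. By (1),
$$\|U_kx_k-Tx_k\|\le\Big(1+\frac1{2\alpha}\Big)\|x_{k+1}-x_k\|\to0.$$
It remains to apply Theorem 1(iii). ■

For a constant sequence $(T_k)$ we obtain a necessary and sufficient condition.

**COROLLARY 2** *For a nonexpansive operator $T:C\to C$ with $\operatorname{Fix}T\ne\varnothing$ the following are equivalent.*

(a) *Every $w\in C$ with $\liminf_n\|T^nw-w\|=0$ is a fixed point of $T$.*

(b) *Every sequence $(x_k)\subset C$ which is Fejér monotone with respect to $\operatorname{Fix}T$ and satisfies $\|x_{k+1}-Tx_k\|\to0$ has property* (i) *for some $x^*\in\operatorname{Fix}T$.*

*Proof.* A limit orbit satisfies $w_{j+1}=Tw_j$, so $\|T^nw_j-w_j\|\le\|w_j-w_{j-n}\|$. Hence (a) implies (R) for $D=\operatorname{Fix}T$. Theorem 1, with the constant operators $U_k\equiv x_{k+1}$, gives (b).

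Assume (b), let $\liminf_n\|T^nw-w\|=0$ and put $x_k=T^kw$. For $\varepsilon>0$ choose $d_i$ with $\|T^{d_i}w-w\|\le2^{-i}\varepsilon$. The function $n\mapsto\|T^nw-w\|$ is subadditive, so $\{k:\|x_k-w\|\le\varepsilon\}$ contains all the sets $d_{m+1}+Q_m$ and is not thin. The complement of a closed ball is weakly open, and (i) yields $\|x^*-w\|\le\varepsilon$. Thus $w=x^*\in\operatorname{Fix}T$. ■

**REMARK 3** Infinite exceptional sets occur in Corollary 2 as well. We show this for any set $\{k_1<k_2<\dots\}$ with $k_1=1$ and $h_n=k_{n+1}-k_n\to\infty$. We do not claim that all thin sets occur for a single operator.

Let $(\theta_j)_{j\in\mathbb Z}\subset(0,\pi/2)$ be strictly decreasing, let $p_j=(\cos\theta_j,\sin\theta_j)^\top$, and let
$$B_j=\begin{pmatrix}a_j&b_j\\0&c_j\end{pmatrix},\quad a_j=\frac{\cos\theta_j}{\cos\theta_{j+1}},\quad b_j=\frac{\cos^2\theta_{j+1}-\cos^2\theta_j}{\cos\theta_{j+1}\sin\theta_j},\quad c_j=\frac{\sin\theta_{j+1}}{\sin\theta_j}.$$
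Then $0<a_j,c_j<1$, $b_j>0$, $B_jp_j=p_{j+1}$ and $B_j^\top p_{j+1}=p_j$. So the singular values of $B_j$ are 1 and $a_jc_j<1$.

Let $\mathcal H=\ell^2(\mathbb Z;\mathbb R\oplus\ell^2)$ and let $\Lambda$ be the diagonal operator on $\ell^2$ with $\Lambda e_n=\frac n{n+1}e_n$. If $(s,v)$ is the $j$-th component of $x$, let $(a_js+b_j\|v\|,\,c_j\Lambda v)$ be the $(j+1)$-st component of $Tx$. The operator $T$ is nonexpansive because $\|B_j\|=1$. Moreover, $\|Tx\|<\|x\|$ for $x\ne0$, because $a_j<1$ and $\|\Lambda v\|<\|v\|$ for $v\ne0$. Hence $\operatorname{Fix}T=\{0\}$ and (a) holds.

Let $g_{n,j}$ have $j$-th component $(\cos\theta_j,\sin\theta_j\,e_n)$ and all other components zero. Then $\|Tg_{n,j}-g_{n,j+1}\|\le1/(n+1)$. Put
$$x_{k_n+i}=\cos\frac{\pi i}{2h_n}\,g_{n,i}+\sin\frac{\pi i}{2h_n}\,g_{n+1,i-h_n},\qquad0\le i\le h_n.$$
These are unit vectors. Since $T$ acts componentwise and is positively homogeneous, $\|x_{k+1}-Tx_k\|\le\pi/(2h_n)+1/(n+1)$ for $k_n\le k<k_{n+1}$. Nevertheless, $x_{k_n}=g_{n,0}$ converges weakly to a nonzero vector.

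**COROLLARY 3** *Let $V_1,\dots,V_m:\mathcal H\to\mathcal H$ be nonexpansive and attracting, with $D=\bigcap_i\operatorname{Fix}V_i\neq\varnothing$. Let $T_k=\sum_i\omega_{k,i}V_i$, where $\omega_{k,i}\ge0$, $\sum_i\omega_{k,i}=1$ and, for some $s\in\mathbb N$ and $\delta>0$,*

$$\omega_{k,i}+\dots+\omega_{k+s-1,i}\ge\delta\quad\text{for all }k\text{ and }i.\tag{10}$$

*Then every sequence $x_{k+1}=T_kx_k$ has properties* (i)–(iii) *for some $x^*\in D$. If there is a point $z\in D$ at which all $V_i$ are Fréchet differentiable, then $x_k\rightharpoonup x^*$.*

*Proof.* The sequence $(x_k)$ is Fejér monotone with respect to $D$, and $(T_k)$ is relatively compact since $T_kx\in\operatorname{conv}\{V_1x,\dots,V_mx\}$. Let $(w_j)$ be a limit orbit with $\|w_j-z\|$ constant for some $z\in D$. Passing to a subsequence of $(k_l)$, we obtain $w_{j+1}=\sum_i\bar\omega_{j,i}V_iw_j$ with limit weights which satisfy (10). Since the $V_i$ are attracting, $V_iw_j=w_j$ whenever $\bar\omega_{j,i}>0$. Thus $(w_j)$ is constant and, by (10), lies in $D$. Lemma 4 now gives (R), and Theorem 1 applies.

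For the last assertion we may take $z=0$. Put $L_k=\sum_i\omega_{k,i}V_i'(0)$, so that $\|L_k\|\le1$. For $t\in(0,1)$ and $v=T_k(tx_k)$ we have
$$\|v-tx_{k+1}\|^2=(1-t)\|v\|^2+t\|v-x_{k+1}\|^2-t(1-t)\|x_{k+1}\|^2\le t(1-t)\big(\|x_k\|^2-\|x_{k+1}\|^2\big).$$
The right-hand side tends to zero as $k\to\infty$. Hence
$$\limsup_k\|x_{k+1}-L_kx_k\|\le\sup_k\big\|t^{-1}T_k(tx_k)-L_kx_k\big\|.$$
As $t\downarrow0$, the supremum tends to zero by the differentiability of the finitely many $V_i$ and the boundedness of $(x_k)$. So $x_{k+1}-L_kx_k\to0$.

Take any free ultrafilter $\mathfrak p$ and use the notation of Lemma 3. The operators $L_{k+j}$ converge in norm along $\mathfrak p$, so $\|w_{j+1}\|\le\|w_j\|$. By (7), $\rho_j+\|w_j\|^2=\lim_k\|x_k\|^2$ for all $j$. Both summands are nonincreasing, hence both are constant. By Lemma 3(a) and the first part of the proof, $w_0\in D$. Thus every weak cluster point of $(x_k)$ lies in $D$ and therefore equals $x^*$. ■

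## 3. Applications to common fixed point problems

In Examples 1 and 2 we look for a common fixed point of nonexpansive and attracting operators $V_1,\dots,V_m:\mathcal H\to\mathcal H$, and we suppose that one exists.

**EXAMPLE 1** Consider the sequential method $x_{k+1}=V_{i_k}x_k$ with an *almost cyclic* control, i.e. for some $s$ every index appears among any $s$ consecutive terms of $(i_k)$. Corollary 3 applies with weights 0 and 1. Thus the convergence proved in finite dimension by Elsner, Koltracht and Neumann (1992) persists, for these controls, in every Hilbert space in the sense of (i). By (ii), the averages
$$\frac1{n_k}\,(x_k+\dots+x_{k+n_k-1})$$
converge weakly to a common fixed point whenever $n_k\to\infty$, however slowly.

The iterates themselves may diverge, even if two operators are each used once in every sweep. Let $E$ be an infinite thin set of even numbers, and take $V_0,V_1,(x_k),u$ from Theorem 2. On $\mathcal H^3$ put
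$$R(x,y,v)=(V_0v,V_0x,0),\qquad S(x,y,v)=(V_0y,0,V_1x).$$
Both operators are nonexpansive and strictly decrease the norm of every nonzero vector. Start at $(x_1,0,0)$. In the $n$-th sweep apply $S$ and then $R$ if $2n\in E$, and $R$ and then $S$ otherwise. By induction, this sweep ends at $(x_{2n+1},0,0)$. The $k$-th iterate equals $(0,0,x_k)$ for $k\in E$, and its third component is zero for $k\notin E$. Its scalar product with $(0,0,u)$ is the indicator of $E$, which does not converge.

**EXAMPLE 2** Add a constraint $f(x)\le0$, where $f:\mathcal H\to\mathbb R$ is convex and Lipschitz on bounded sets. Suppose that $D=\{x\in\bigcap_i\operatorname{Fix}V_i:f(x)\le0\}$ is nonempty. The subgradient projection is given by $P_fx=x-f(x)g/\|g\|^2$ with some $g\in\partial f(x)$ if $f(x)>0$, and by $P_fx=x$ otherwise. Let $T_k$ be as in Corollary 3, and consider (2) with $U_k=T_kP_f$. These operators need not be continuous.

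For $z\in D$ the subgradient inequality gives
$$\|x_{k+1}-z\|^2\le\|P_fx_k-z\|^2\le\|x_k-z\|^2-\|P_fx_k-x_k\|^2.$$
So $(x_k)$ is Fejér monotone with respect to $D$, and $\|U_kx_k-T_kx_k\|\le\|P_fx_k-x_k\|\to0$. The subgradients at the points $x_k$ are bounded, hence $\limsup_kf(x_k)\le0$. By weak lower semicontinuity, $f\le0$ at every weak cluster point. By the proof of Corollary 3, the recurrent limit orbits of $(T_k)$ lie in $\bigcap_i\operatorname{Fix}V_i$. Thus (R) holds, and $(x_k)$ has properties (i)–(iii) for some $x^*\in D$.

**EXAMPLE 3** Let $A:\mathcal H\to\mathcal H$ be continuous and strictly monotone, and let $Az=0$. The resolvents $J_t=(I+tA)^{-1}$, $t>0$, are firmly nonexpansive with the common fixed point $z$, and $J_tx$ is continuous in $t$ (see Bauschke, Combettes, 2017, Chapter 23). Consider the inexact relaxed proximal method
$$x_{k+1}=x_k+\mu_k(J_{t_k}x_k-x_k)+r_k,$$
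where $\mu_k\in[\varepsilon,2]$ and $t_k\in[\varepsilon,1/\varepsilon]$ for some $\varepsilon\in(0,1)$, and $\|r_k\|\to0$. The value $\mu_k=2$ is allowed. It gives the implicit midpoint rule for $\dot x=-Ax$ with variable steps. Suppose that $(x_k)$ is bounded, which is automatic if $\sum_k\|r_k\|<\infty$.

The operators $T_k=I+\mu_k(J_{t_k}-I)$ are nonexpansive and form a relatively compact sequence. Each step of a limit orbit is made by an operator $T=I+\mu(J_t-I)$ with parameters in the same intervals, and
$$\|Tx-z\|^2=\|x-z\|^2-\mu(2-\mu)\|x-J_tx\|^2-2\mu t\langle AJ_tx,J_tx-z\rangle.$$
If $\|Tx-z\|=\|x-z\|$, then strict monotonicity gives $J_tx=z$, and so $x=z+tAz=z$. By Lemma 4, condition (R) holds for $D=\{z\}$. By Theorem 1 and Remark 2, $(x_k)$ has properties (i)–(iii) with $x^*=z$.
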